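\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{Observability of a 1D Schr\"odinger equation\\ with rough moving boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the free Schr\"odinger equation with Dirichlet conditions between
two absolutely continuous walls that do not meet. Suppose that their speeds are
integrable with respect to the Hausdorff content of dimension $\frac12$. We
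prove that the Neumann trace at either wall is then admissible and exactly
observes $H_0^1$ in every time $\tau>0$, at a cost of at most $e^{C/\tau}$ for
small $\tau$. The hypothesis is scale invariant. It holds for Lipschitz walls
and for walls in $W^{s,p}$ with $s>1+\frac1{2p}$, whose speed may be unbounded.
Both estimates can fail for every modulus of continuity weaker than Lipschitz,
in $W^{1,p}$ for all finite $p$, in $W^{s,1}$ for $s<\frac32$, and when the
dimension $\frac12$ is increased. Duality gives exact controllability from one
wall under the same hypothesis.
\end{abstract}

\section{Introduction}
Fix $\tau>0$ and two absolutely continuous functions $\ell_0<\ell_1$ on
$[0,\tau]$, the \emph{walls}. With $\Omega_t=(\ell_0(t),\ell_1(t))$, the system
under study is
\begin{equation}\label{S}\tag{$S_{\text{moving}}$}
\left\{\begin{array}{ll}
 iu_t+u_{xx}=0 & x\in\Omega_t,\ 0<t<\tau,\\
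 u(\ell_0(t),t)=u(\ell_1(t),t)=0\qquad & 0<t<\tau,\\
 u(x,0)=u_0(x) & x\in\Omega_0.
\end{array}\right.
\end{equation}
We ask for which motions the trace at a single wall, $j=0$ or $j=1$, satisfies
\begin{equation}\label{two-sided}
 c\,\norm{u_0}_{H_0^1}^2\;\le\;\int_0^\tau|u_x(\ell_j(t),t)|^2\,dt
 \;\le\;C\,\norm{u_0}_{H_0^1}^2 .
\end{equation}
The lower bound is exact observability and the upper bound is admissibility.

Hoang \cite{Hoang} studied the case $\ell_0=0$, $\ell_1=\ell\in C^2$,
$\ell(0)=1$. His observability theorem for general curves
\cite[Theorem~2.2]{Hoang} assumes $\ell'>0$ and $\ell\ell'<1/\pi$. It uses the
traces at both walls, and its constant comes from a compactness argument. For
$\ell(t)=1+\varepsilon t$ he obtains explicit constants from the solution
formula of Doescher and Rice \cite{DR}.

We prove \eqref{two-sided}, with quantitative constants, under one scale
invariant integrability condition on the speeds, see Theorems~\ref{thm:adm} and
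\ref{thm:obs}. Both walls may move and only one is observed. The motion need not
be monotone, and its speed need be neither small nor bounded. For Lipschitz
walls, Theorem~\ref{thm:lip} gives a fully explicit observability constant,
quadratic in the maximal speed. Theorem~\ref{thm:sharp} shows that the
regularity thresholds so obtained cannot be lowered in the H\"older scale, in
the scale $W^{1,p}$, or in the scale $W^{s,1}$.

The proofs use the multiplier of Machtyngier \cite{Mach}, as in \cite{Hoang},
but we write the resulting identity in the physical variables. There the
velocities of the walls do not appear. This has two consequences. First, a
multiplier localised at the parabolic scale shows that $|u_x(\ell_j(t),t)|^2dt$
gives mass $O(|I|^{1/2})$ to every interval $I$. This controls the work done by
the walls. Second, an exponential multiplier gives an observation estimate that
does not depend on the speeds. Its weight is a variant of the Carleman weights
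of Baudouin and Puel \cite{BP}, and the computation is the convexity argument
used by Escauriaza, Kenig, Ponce and Vega \cite{EKPV}. The counterexamples rest
on the acceleration mechanism of Fermi and Ulam \cite{Ulam}. In the main one, a
wall that is at rest most of the time accelerates a wave packet and refocuses it
at each collision.

\medskip
Earlier work concerns smooth motions. Milla Miranda and Medeiros \cite{MM} and
Antunes, da Silva and Apolaya \cite{ASA} prove exact boundary controllability on
images of a fixed domain under certain smooth families of linear maps. Duca and
Joly \cite{DJ} construct the unitary flow for deformations of class $C^2$. If
$\ell\in W^{2,\infty}$, a classical change of variables and gauge (see e.g.\
Beauchard \cite{Beau}) leads to a fixed interval with a bounded potential
proportional to $\ell''$. Estimates such as those of \cite{BP} then apply, so we
regard qualitative observability in that case as essentially known. For our
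walls $\ell''$ is only a distribution, and even existence in $H_0^1$ has to be
proved. For the KdV equation with $C^2$ walls, Capistrano-Filho and Gallego
\cite{CG} recently derived a Carleman estimate in the physical variables. For
long time energy growth in quantum systems driven periodically we refer to
Turaev \cite{Tur} and to Dong and Zhou \cite{DZ}. We do not treat the interior
point observations of \cite{Hoang}.

\section{Main Results}
We first fix the notion of solution. Functions on $\Omega_t$ are extended by
zero. We write $\norm{\cdot}$ for the norm of $L_2(\RR)$,
$\norm{f}_{H_0^1}=\norm{f'}$, $P=i\partial_t+\partial_x^2$, and
\[
 Q=\{(x,t):x\in\Omega_t,\ 0<t<\tau\},\qquad d=\min(\ell_1-\ell_0),\qquad
 L=\max\ell_1-\min\ell_0 .
\]
A \emph{solution} is a function
$u\in C([0,\tau];L_2(\RR))\cap L_\infty(0,\tau;H^1(\RR))$ such that $u(t)$
vanishes outside $\Omega_t$ and $Pu=0$ in $\mathcal D'(Q)$. It is weakly
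continuous in $H^1(\RR)$, so $u(t)\in H_0^1(\Omega_t)$ for every $t$.
Lemma~\ref{lem:mult} shows that it has Neumann traces
$g_j(t)=u_x(\ell_j(t),t)$ in $L_2(0,\tau)$, characterised by the jump formula
\begin{equation}\label{jump}
 Pu=g_0(t)\,\delta_{\ell_0(t)}-g_1(t)\,\delta_{\ell_1(t)}
 \qquad\text{on }\RR\times(0,\tau).
\end{equation}
We put
\[
 F(t)=\norm{u_x(t)}^2,\qquad \Gamma(t)=|g_0(t)|^2+|g_1(t)|^2 .
\]
The time reversal $\overline{u(x,\tau-t)}$ and the reflection $u(-x,t)$ are
solutions for the correspondingly transformed walls.

For $0<\alpha\le1$ and measurable $f$ on $(0,\tau)$ let
\[
 [f]_\alpha=\inf\Bigl\{\sum_nc_n|I_n|^\alpha\;:\;
 |f|\le\sum_nc_n\one_{I_n}\ \text{a.e.}\Bigr\},
\]
where the sums are countable, $c_n\ge0$, and the $I_n\subset[0,\tau]$ are
intervals. This quantity is countably subadditive. It is a version of the
Choquet integral of $|f|$ with respect to the $\alpha$-dimensional Hausdorff
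content (see Adams \cite{Adams}); we use only its definition. Our hypothesis on
the walls is
\begin{equation}\label{hyp}
 N:=[\nu]_{1/2}<\infty,\qquad\text{where}\quad \nu=|\ell_0'|+|\ell_1'| .
\end{equation}
The number $N$ is invariant under the scaling
$(x,t)\mapsto(\lambda x,\lambda^2t)$ of the equation.

\subsubsection*{Results on Neumann observations}

\begin{theorem}\label{thm:adm}
Assume \eqref{hyp}. For every $u_0\in H_0^1(\Omega_0)$ the system \eqref{S} has
a unique solution. It belongs to $C([0,\tau];H^1(\RR))$ and satisfies
\[
 \max F\le K\min F,\qquad
 \int_0^\tau\Gamma\,dt\le K\sqrt\tau\,\norm{u_0}_{H_0^1}^2,
\]
where $K=\exp\bigl(C(1+N^2+\tau/d^2)\bigr)$ and $C$ is an absolute constant.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:obs}
Let $\tau>0$ and $j\in\{0,1\}$. For arbitrary absolutely continuous walls, every
solution satisfies
\begin{equation}\label{obs-mean}
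 \frac3\tau\int_{\tau/3}^{2\tau/3}F(t)\,dt\;\le\;
 \frac1L\,e^{36L^2/\tau}\int_0^\tau|u_x(\ell_j(t),t)|^2\,dt .
\end{equation}
If \eqref{hyp} holds, then for all $u_0\in H_0^1(\Omega_0)$
\begin{equation}\label{obs}
 \norm{u_0}_{H_0^1}^2\;\le\;
 \frac KL\,e^{36L^2/\tau}\int_0^\tau|u_x(\ell_j(t),t)|^2\,dt .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:ex}
Suppose that each wall is Lipschitz, or belongs to $W^{s,p}(0,\tau)$ for some
$1\le p<\infty$ and $s>1+\frac1{2p}$. Then \eqref{hyp} holds, and hence so does
\eqref{two-sided}, for $j=0$ and for $j=1$.
\end{corollary}

This includes all walls in $H^s$ with $s>\frac54$. When the speed is bounded,
the factor $K$ in \eqref{obs} can be replaced by a polynomial.

\begin{theorem}\label{thm:lip}
If both walls are $M$-Lipschitz, then for $j\in\{0,1\}$ and
$u_0\in H_0^1(\Omega_0)$
\[
 \norm{u_0}_{H_0^1}^2\;\le\;
 \frac{(2+ML)^2}{L}\,e^{36L^2/\tau}\int_0^\tau|u_x(\ell_j(t),t)|^2\,dt .
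\]
\end{theorem}

For instance, the Fermi--Ulam box $\ell_0=0$,
$\ell_1=1+\varepsilon\sin\omega t$ with $0<\varepsilon<1$ is observable from
either end for all $\omega$ and all $\tau>0$. In \cite{Hoang} both ends are
observed, $\omega<1/(\pi\varepsilon(1+\varepsilon))$, and $\tau<\pi/(2\omega)$.

\begin{remark}
A factor $e^{c/\tau}$ is needed already for walls at rest, see Miller
\cite{Miller}. The number $36$ is not optimal: for walls at rest Tenenbaum and
Tucsnak \cite{TT} obtain a smaller one.
\end{remark}

\subsubsection*{Sharpness of the regularity}

\begin{theorem}\label{thm:sharp}
Let $\tau>0$ and $\ell_0=0$. Consider either of the following requirements on a
wall $\ell_1=\ell$.
\begin{itemize}
\item[(a)] $|\ell(t)-\ell(t')|\le\omega(|t-t'|)$ for all $t\neq t'$, and
$\int_0^\tau\Phi(|\ell'|)\,dt\le1$. Here $\omega$ is any given positive
nondecreasing function on $(0,\infty)$ with $\omega(\rho)/\rho\to\infty$ as
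$\rho\to0$, and $\Phi:[0,\infty)\to[0,\infty)$ is any given continuous function
with $\Phi(0)=0$.
\item[(b)] $[\ell']_\alpha<\infty$ for all $\alpha\in(\frac12,1]$, and
$\ell\in W^{s,1}(0,\tau)$ for all $s<\frac32$.
\end{itemize}
In each case there are an absolutely continuous
$\ell:[0,\tau]\to[\frac12,\frac32]$ that meets the requirement, with
$\ell(0)=1$, and solutions $u^n\in C([0,\tau];H^1(\RR))$ with
$\norm{u^n(0)}_{H_0^1}=1$, whose traces satisfy
\[
 \norm{g_j^{2n}}_{L_2(0,\tau)}\to\infty,\qquad
 \norm{g_j^{2n+1}}_{L_2(0,\tau)}\to0\qquad(j=0,1).
\]
Thus admissibility fails at each wall, and observability fails even if both
walls are observed.
\end{theorem}

\begin{remark}
It follows that \eqref{two-sided} holds for all walls in $C^{0,\alpha}$ only
when $\alpha=1$, and for all walls in $W^{1,p}$ only when $p=\infty$. In
$W^{s,1}$ the threshold is $s=\frac32$. We do not decide the endpoint
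$W^{3/2,1}$, nor the range $1<s\le\frac54$ in $H^s$. Nor do we claim that
\eqref{hyp} is necessary for an individual pair of walls.
\end{remark}

\section{Proof of the main results}

\subsection{The multiplier lemma}

\begin{lemma}\label{lem:mult}
Let $u$ be a solution for absolutely continuous walls, and put
$J=\im(\bar uu_x)$. There are $g_0,g_1\in L_2(0,\tau)$ for which \eqref{jump}
holds. For smooth real $q(x,t)$ and $0\le s\le t\le\tau$,
\begin{align}
 \Bigl[\int q|u|^2dx\Bigr]_s^t&=\int_s^t\!\!\int\bigl(q_t|u|^2+2q_xJ\bigr),
 \label{mass}\\
 \Bigl[\int qJ\,dx\Bigr]_s^t&=\int_s^t\!\!\int
 \bigl(q_tJ+2q_x|u_x|^2+q_{xx}\re(\bar uu_x)\bigr)
 +\int_s^t\bigl(q|_{\ell_0}|g_0|^2-q|_{\ell_1}|g_1|^2\bigr).\label{mom}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $q$ has compact support in $\{0<t<\tau,\ x<\ell_0(t)+d\}$.
Put $U(z,t)=u(z+\ell_0(t),t)$ and $\tilde q(z,t)=q(z+\ell_0(t),t)$. On
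$(0,d)\times(0,\tau)$ we have
\[
 PU=i\ell_0'U_z\in L_1(0,\tau;L_2(0,d)).
\]
Let $U^\epsilon$ be a mollification of $U$ in time. By the equation it is smooth
in $t$ with values in $H^2(0,d)$, and it vanishes at $z=0$. For any function $V$
with these two properties,
\[
 \frac d{dt}\int_0^d\tilde q\im(\bar VV_z)\,dz
 =\int_0^d\Bigl(\tilde q_t\im(\bar VV_z)
 +\im\bigl(\bar V_t(2\tilde qV_z+\tilde q_zV)\bigr)\Bigr)dz .
\]
Insert $V_t=iV_{zz}-iPV$, integrate by parts in $z$, and integrate in $t$:
\begin{multline}\label{V}
 -\int\tilde q(0,t)|V_z(0,t)|^2dt=\iint\Bigl(\tilde q_t\im(\bar VV_z)
 +2\tilde q_z|V_z|^2+\tilde q_{zz}\re(\bar VV_z)\\
 +\re\bigl(\overline{PV}\,(2\tilde qV_z+\tilde q_zV)\bigr)\Bigr).
\end{multline}
The $U^\epsilon$ are bounded in $L_\infty H^1$ and converge to $U$ in $H^1$ for
almost every $t$. Also $PU^\epsilon\to PU$ in $L_{1,\rm loc}L_2$, and
$\tilde q_t\in L_1L_\infty$. Hence \eqref{V} with
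$V=U^\epsilon-U^{\epsilon'}$ shows that $U_z^\epsilon(0,\cdot)$ has a limit
$g_0$ in $L_{2,\rm loc}(0,\tau)$. Passing to the limit in the jump formula for
$U^\epsilon$ gives \eqref{jump} near the left wall.

Now take $V=U^\epsilon$ in \eqref{V} and let $\epsilon\to0$. The last term
becomes $-\ell_0'q_xJ$, and the first becomes $(q_t+\ell_0'q_x)J$. The velocity
cancels, and we obtain \eqref{mom} on $[0,\tau]$ for this $q$. The same argument
works near the right wall, and inside $Q$ without any translation. A partition
of unity gives \eqref{mom} for all $q$, in the sense of distributions in $t$.
Since $\int qJ\,dx$ is continuous in $t$, it holds for $0<s<t<\tau$.

Fix a smooth $q^*$ that equals $1$ near the graph of $\ell_0$ and $-1$ near the
graph of $\ell_1$. The choice $q=q^*$ shows that $\Gamma\in L_1(0,\tau)$, so
\eqref{mom} extends to the endpoints. Finally, \eqref{jump} gives
$u_t\in L_2(0,\tau;H^{-1}(\RR))$. We may therefore pair \eqref{jump} with $qu$,
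which vanishes on the walls. This yields \eqref{mass}.
\end{proof}

With $q=1$, \eqref{mass} shows that $\norm{u(t)}$ is constant. In particular
solutions are unique. Let $A$ be a smooth function that vanishes on both walls.
The same pairing, applied to $u-\one_QA$, gives
\begin{equation}\label{compare}
 \norm{(u-A)(t)}_{L_2(\Omega_t)}\le\norm{(u-A)(s)}_{L_2(\Omega_s)}
 +\int_s^t\norm{PA(t')}_{L_2(\Omega_{t'})}\,dt' .
\end{equation}

\subsection{Energy estimates}
If $u$ is smooth up to smooth walls, then $u_t=-\ell_j'g_j$ on the wall
$\ell_j$. Differentiating $F$ and integrating by parts gives the known identity
(compare \cite[Lemma~3.4]{Hoang})
\begin{equation}\label{energy}
 F(t)-F(s)=W(s,t):=\int_s^t\bigl(\ell_0'|g_0|^2-\ell_1'|g_1|^2\bigr).
\end{equation}
The next lemma bounds the right hand side. For an interval $I$ put
$N(I)=[\nu\one_I]_{1/2}$.

\begin{lemma}\label{lem:trace}
There is an absolute constant $C_0\ge2$ with the following property. If
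$|I|\le d^2/4$ and $N(I)\le1$, then every solution satisfies
\[
 \int_I\Gamma\le C_0|I|^{1/2}\sup_IF,\qquad
 \int_I\nu\,\Gamma\le C_0N(I)\sup_IF .
\]
\end{lemma}

\begin{proof}
Let $\rho=|I|^{1/2}$ and $x_0=\inf_I\ell_0$. The definition of $N(I)$ gives
$\int_I\nu\le\rho N(I)\le\rho$. Hence $x_0\le\ell_0\le x_0+\rho$ and
$\ell_1\ge x_0+2\rho$ on $I$. In \eqref{mom} take $q(x)=\chi((x-x_0)/\rho)$,
where $\chi$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$
on $[2,\infty)$. The boundary term is $\int_I|g_0|^2$. Since $u(x_0,t)=0$, we
have $\norm{u(t)}_{L_2(x_0,x_0+2\rho)}\le2\rho F(t)^{1/2}$. The other terms are
therefore at most $C(\rho+|I|/\rho)\sup_IF$. The right wall is symmetric, and
the first estimate follows.

If $\nu\one_I\le\sum c_n\one_{I_n}$, apply the first estimate to each
$I\cap I_n$ and sum. Taking the infimum gives the second.
\end{proof}

\begin{lemma}\label{lem:compact}
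Let the walls $\ell_j^k$ converge uniformly to walls $\ell_j$. Let $u^k$ be
solutions for $\ell_j^k$ with a common initial value, bounded in $L_\infty H^1$.
Then $u^k$ converges in $C([0,\tau];L_2)$ to a solution $u$ for $\ell_j$.
Moreover $u^k(t)\rightharpoonup u(t)$ in $H^1$ for each $t$,
$g_j^k\rightharpoonup g_j$ in $L_2$, and
\begin{equation}\label{defect}
 \limsup_k\int_s^t\sum_j|g_j^k-g_j|^2\le C_*\int_s^tD,\qquad
 D:=\limsup_k\,(F^k-F)\ge0,
\end{equation}
where $C_*=2\sup|q_x^*|$ depends only on the limit walls.
\end{lemma}

\begin{proof}
For large $k$ the function $q^*$ equals $1$ on $\ell_0^k$ and $-1$ on
$\ell_1^k$. So \eqref{mom} bounds $g_j^k$ in $L_2$, and \eqref{jump} bounds
$u_t^k$ in $L_2H^{-1}$. The Arzel\`a--Ascoli theorem and weak compactness give
the stated convergences along a subsequence. The limit satisfies \eqref{jump}.
By uniqueness the whole sequence converges.

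Subtract the identities \eqref{mom} with $q=q^*$ for $u^k$ and for $u$. The
terms with an undifferentiated factor $u^k$ converge. By weak convergence, what
remains is
\[
 \int_s^t\sum_j|g_j^k-g_j|^2=-2\int_s^t\!\!\int q_x^*|u_x^k-u_x|^2+o(1).
\]
Since $\limsup_k\norm{u_x^k-u_x}^2=D$, the reverse Fatou lemma gives
\eqref{defect}.
\end{proof}

\subsection{Admissibility of Neumann observations}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
Call an interval $I$ \emph{short} if $|I|\le d^2/4$ and $N(I)\le1/(4C_0)$.
Choose a majorant $\nu\le\sum c_n\one_{I_n}$ with
$\sum c_n|I_n|^{1/2}\le N+1$. The function
$\mu=\sum c_n|I_n|^{-1/2}\one_{I_n}$ has integral at most $N+1$. By the
Cauchy--Schwarz inequality,
\[
 N(I)\le\sum_nc_n|I\cap I_n|^{1/2}\le\Bigl((N+1)\int_I\mu\Bigr)^{1/2}.
\]
Hence $N(I)\to0$ as $|I|\to0$. Moreover $[0,\tau]$ can be divided into
$m\le C(1+N^2+\tau/d^2)$ short intervals.

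\emph{Polygonal walls.} Suppose that both walls are affine. Put
$\ell=\ell_1-\ell_0$ and $z=x-\ell_0(t)$. The Galilean transforms of the
Doescher--Rice solutions,
\[
 \ell^{-1/2}\sin\Bigl(\frac{n\pi z}{\ell}\Bigr)
 \exp i\Bigl(\frac{\ell'z^2}{4\ell}+\frac{\ell_0'x}2-\frac{\ell_0'^2t}4
 -n^2\pi^2\int_0^t\ell^{-2}\Bigr),\qquad n\ge1,
\]
are solutions that are smooth up to the walls. Their initial values span a dense
subspace of $H_0^1(\Omega_0)$. For finite linear combinations, \eqref{energy}
and Lemma~\ref{lem:trace} give $\sup_IF\le2\inf_IF$ on each short interval. So
$\sup F$ and $\int\Gamma$ are bounded by a multiple of $F(0)$. By density,
solutions exist for all data in $H_0^1$ and satisfy \eqref{energy}. By
concatenation the same is true for piecewise affine walls.

\emph{General walls.} Let $I=[s,t]$ be short. Divide it into $k$ steps of length
$\sigma$, and let $\ell_j^k$ be the piecewise affine interpolants. Their
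distance is at least $d$. Also $\nu^k\le\mathbb E\nu$, where $\mathbb E$ denotes
averaging over the steps. Let $I'\subset I$ be an interval. If $|I'|\ge\sigma$,
then $\mathbb E\one_{I'}\le\one_{I''}$ for an interval with $|I''|\le3|I'|$. If
$|I'|<\sigma$, then $\mathbb E\one_{I'}\le(|I'|/\sigma)\one_{I''}$ with
$|I''|\le2\sigma$. In both cases $[\mathbb E\one_{I'}]_{1/2}\le2|I'|^{1/2}$.
Therefore $N^k(I)\le2N(I)$.

Solve the polygonal problems with the same datum at time $s$. By \eqref{energy}
and Lemma~\ref{lem:trace},
\[
 \sup_IF^k-\inf_IF^k\le2C_0N(I)\sup_IF^k,
\]
and hence
\begin{equation}\label{poly}
 \sup_IF^k\le\bigl(1+4C_0N(I)\bigr)F(s).
\end{equation}
Lemma~\ref{lem:compact} yields a solution on $I$, and its energy obeys the same
bound. Concatenation gives a solution on $[0,\tau]$. By uniqueness we may apply
the bound on every subinterval of a short interval, and also to the time
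reversed solution. Thus
\begin{equation}\label{short}
 \sup_IF\le\bigl(1+4C_0N(I)\bigr)\inf_IF\qquad\text{for every short }I .
\end{equation}
It follows that $F$ is continuous. Together with weak continuity this gives
$u\in C([0,\tau];H^1)$. It also follows that $\max F\le2^m\min F$. Finally
Lemma~\ref{lem:trace} gives $\int_0^\tau\Gamma\le C_0\sqrt{m\tau}\,2^mF(0)$.
\end{proof}

\subsection{Neumann observability at one wall}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
By reflection, scaling and translation we may assume that $j=1$, that $L=1$, and
that both walls lie in $[1,2]$. Put
\[
 \theta(t)=\frac1t+\frac1{\tau-t},\qquad\varphi=\theta(t)(x^2-5),\qquad
 m=e^{2\varphi},\qquad w=e^\varphi u .
\]
For $x$ near $[1,2]$ the weight $m$ is smooth and vanishes to infinite order at
$t=0$ and $t=\tau$. Add \eqref{mass} with $q=m_t$ and \eqref{mom} with $q=2m_x$:
\begin{equation}\label{virial}
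 \int_0^\tau\mathcal V\,dt=
 2\int_0^\tau\bigl(m_x|_{\ell_1}|g_1|^2-m_x|_{\ell_0}|g_0|^2\bigr)dt,
\end{equation}
where
\[
 \mathcal V=\int\bigl(4m_{xx}|u_x|^2+4m_{xt}J+(m_{tt}-m_{xxxx})|u|^2\bigr)dx .
\]
Since $\varphi_{xxx}=0$, we have
\begin{align*}
 m_{xx}&=(4\varphi_x^2+2\varphi_{xx})m,&
 m_{xt}&=(4\varphi_x\varphi_t+2\varphi_{xt})m,\\
 m_{tt}&=(4\varphi_t^2+2\varphi_{tt})m,&
 m_{xxxx}&=(16\varphi_x^4+48\varphi_x^2\varphi_{xx}+12\varphi_{xx}^2)m .
\end{align*}
Also $mJ=\im(\bar ww_x)$ and
$m|u_x|^2=|w_x|^2-\varphi_x(|w|^2)_x+\varphi_x^2|w|^2$. One integration by parts
gives
\begin{multline*}
 \mathcal V=\int\Bigl((16\varphi_x^2+8\varphi_{xx})|w_x|^2
 +(16\varphi_x\varphi_t+8\varphi_{xt})\im(\bar ww_x)\\
 +(4\varphi_t^2+2\varphi_{tt}+8\varphi_{xx}\varphi_x^2-4\varphi_{xx}^2)|w|^2
 \Bigr)dx .
\end{multline*}
In the same way,
\[
 0\le\norm{\varphi_tw-2i\varphi_xw_x-i\varphi_{xx}w}^2
 =\int\bigl(4\varphi_x^2|w_x|^2+4\varphi_x\varphi_t\im(\bar ww_x)
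 +(\varphi_t^2-\varphi_{xx}^2)|w|^2\bigr)dx .
\]
Subtracting four times this from $\mathcal V$ shows that
$\mathcal V\ge2\int B\,dx$, where
\begin{align*}
 B&=4\varphi_{xx}|w_x|^2+4\varphi_{xt}\im(\bar ww_x)
 +(4\varphi_{xx}\varphi_x^2+\varphi_{tt})|w|^2\\
 &=8\theta|w_x|^2+8\theta'x\im(\bar ww_x)
 +\bigl(32\theta^3x^2-(5-x^2)\theta''\bigr)|w|^2 .
\end{align*}
We have $|\theta'|\le\theta^2$ and $0<\theta''\le2\theta^3$. The middle term is
at most $4\theta|w_x|^2+4\theta^3x^2|w|^2$ in modulus. So for $1\le x\le2$,
\[
 B\ge4\theta|w_x|^2+20\theta^3x^2|w|^2\ge2\theta|w_x-2\theta xw|^2
 =2\theta m|u_x|^2\ge2\theta e^{-8\theta}|u_x|^2 .
\]
On the walls $0\le m_x\le8\theta e^{-2\theta}\le2$. Thus \eqref{virial} gives
\[
 \int_0^\tau\theta e^{-8\theta}F\,dt\le\int_0^\tau|g_1|^2dt .
\]
On $[\tau/3,2\tau/3]$ we have $4/\tau\le\theta\le9/(2\tau)$, which proves
\eqref{obs-mean}. Under \eqref{hyp}, Theorem~\ref{thm:adm} gives
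$F(0)\le K\min F$, and \eqref{obs} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Bounded functions satisfy $[f]_{1/2}\le\sqrt\tau\norm f_{L_\infty}$. It remains
to treat $f\in W^{\sigma,p}$ with $\frac1{2p}<\sigma<1$. Let $\mathbb E_n$
denote averaging over the dyadic intervals of length $2^{-n}\tau$, and put
$f_n=\mathbb E_nf-\mathbb E_{n-1}f$. By Jensen's inequality on each interval,
$\norm{f_n}_{L_p}\le C2^{-n\sigma}$. Let $\epsilon_n=2^{-n(\sigma-1/(2p))}$.
Pointwise, $|f_n|\le\epsilon_n+\epsilon_n^{1-p}|f_n|^p$. Since $f_n$ is constant
on the intervals of generation $n$,
\[
 [f_n]_{1/2}\le\epsilon_n\sqrt\tau
 +\epsilon_n^{1-p}(2^{-n}\tau)^{-1/2}\norm{f_n}_{L_p}^p\le C\epsilon_n .
\]
This is summable, and $f=\mathbb E_0f+\sum_{n\ge1}f_n$ almost everywhere.
\end{proof}

\subsection{Results for Lipschitz walls}

\begin{lemma}\label{lem:lip}
{\rm(i)} The identity \eqref{energy} holds for Lipschitz walls.

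{\rm(ii)} Let $M$-Lipschitz walls $\ell_j^k$ converge in $W^{1,1}$ to walls
$\ell_j$, and let the solutions $u^k$ and $u$ have the same initial value. Then
$u^k\to u$ in $C([0,\tau];H^1)$ and $g_j^k\to g_j$ in $L_2(0,\tau)$.
\end{lemma}

\begin{proof}
In the setting of (ii), Theorem~\ref{thm:adm} allows us to use
Lemma~\ref{lem:compact}. Write
\[
 |g_j^k|^2=|g_j|^2+2\re\bigl(\bar g_j(g_j^k-g_j)\bigr)+|g_j^k-g_j|^2 .
\]
Since $(\ell_j^k)'\bar g_j\to\ell_j'\bar g_j$ strongly in $L_2$, \eqref{defect}
gives
\begin{equation}\label{work}
 \limsup_k|W^k(s,t)-W(s,t)|\le MC_*\int_s^tD .
\end{equation}

(i) On a short interval $I=[s,t]$ use the polygonal approximations that start
from $u(s)$. Here $N(I)\le2M|I|^{1/2}$, so \eqref{poly} and \eqref{short} give
$D=O(|I|^{1/2})$ on $I$. Hence
\[
 F(t)\le\liminf_kF^k(t)\le F(s)+W(s,t)+O(|I|^{3/2}),
\]
with a constant independent of $I$. Summing over finer and finer partitions
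gives $F(t)-F(s)\le W(s,t)$ for all $s<t$. Time reversal gives the opposite
inequality.

(ii) By (i) and \eqref{work}, $D(t)\le MC_*\int_0^tD$. So $D=0$ by Gronwall's
lemma, and the traces converge strongly by \eqref{defect}. Then $F^k\to F$
uniformly by (i). If $t_k\to t$, it follows that $u^k(t_k)\rightharpoonup u(t)$
in $H^1$ with convergence of norms. This proves uniform convergence in $H^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $G=\int_0^\tau|g_j|^2$. With $q=1$, \eqref{mom} compares the two traces and
gives
\[
 \int_0^t\Gamma\le2G+\norm{u_0}\bigl(F(0)^{1/2}+F(t)^{1/2}\bigr).
\]
By \eqref{energy}, $F(0)\le F(t)+M\int_0^t\Gamma$. Young's inequality and the
Poincar\'e inequality $\norm{u_0}^2=\norm{u(t)}^2\le L^2F(t)/\pi^2$ now give
\[
 F(0)\le3F(t)+2M^2\norm{u_0}^2+4MG\le(3+M^2L^2)F(t)+4MG .
\]
Average over $[\tau/3,2\tau/3]$ and apply \eqref{obs-mean}.
\end{proof}

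\subsection{Counterexamples for rougher walls}
In this subsection $\ell_0=0$. We first construct small motions of the right
wall that multiply the energy of some solution in a short time. Let
$\psi(\sigma)=-\max(0,3-|\sigma-3|)$.

\begin{proposition}\label{prop:acc}
Let $R>1$ and $a>0$. There are Lipschitz functions $h_k$ supported in intervals
$[0,T_k]\subset[0,a]$, with $\norm{h_k'}_{L_1}\to0$, and nonzero solutions for
$\ell_1=1+h_k$ such that
\begin{equation}\label{acc}
 F(0)\le\frac{F(T_k)}R,\qquad\int_0^{T_k}\Gamma\le\frac{F(T_k)}R .
\end{equation}
One can require in addition either of the following:
\begin{itemize}
\item[(a)] $\sup_k\norm{h_k'}_{L_\infty}<\infty$;
\item[(b)] $h_k(t)=r_k\psi(\kappa t/r_k^2)$ and $T_k=6r_k^2/\kappa$, with
$\kappa\ge1$ fixed and $r_k\to0$.
\end{itemize}
\end{proposition}

Both constructions use the method of images. The mirror image of a function $v$
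in a smooth curve $x=\gamma(t)$ is
\[
 v^\gamma(x,t)=e^{i\gamma'(t)z}\,v(2\gamma(t)-x,t),\qquad z=x-\gamma(t).
\]
It agrees with $v$ on the curve, and direct differentiation gives
\begin{equation}\label{mirror}
 P(v^\gamma)=(Pv)^\gamma-\gamma''z\,v^\gamma .
\end{equation}

\begin{proof}[Proof of (b): one fast collision]
Fix a real $\phi\in C_c^\infty(-2,-1)$ with $\norm\phi=1$, and let $r<1/11$. Put
\[
 \ell_1=1+r\psi(\kappa t/r^2),\quad T=6r^2/\kappa,\quad
 v(x,t)=r^{-1/2}\phi\bigl((x-1)/r\bigr),\quad\gamma(t)=1-\kappa t/r .
\]
The wall coincides with $\gamma$ on $[0,T/2]$, and then returns from $1-3r$ to
$1$. The support of $v^\gamma(t)$ lies in $2\gamma(t)-1+(r,2r)$. It is outside
the box at $t=0$, and inside $(1-11r,1-4r)$ for $T/2\le t\le T$. At $t=T/2$ the
support of $v$ is outside the box.

Let $u$ be the solution with $u_0=v$. Apply \eqref{compare} with $A=v-v^\gamma$
on $[0,T/2]$ and with $A=-v^\gamma$ on $[T/2,T]$. By \eqref{mirror},
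$\norm{PA}\le2r^{-2}\norm{\phi''}$. So
$\norm{u(T)+v^\gamma(T)}\le12\norm{\phi''}/\kappa\le\frac12$ for large $\kappa$.
Integrating the factor $e^{-i\kappa z/r}$ by parts, we find
\[
 \tfrac12\le|\langle u(T),v^\gamma(T)\rangle|
 \le\kappa^{-1}\bigl(rF(T)^{1/2}+\norm{\phi'}\bigr).
\]
Since $rF(0)^{1/2}=\norm{\phi'}$, we can fix $\kappa$, independently of $r$, so
that $F(T)\ge RF(0)$. Finally $N\le\sqrt{6\kappa}$ and $d\ge\frac12$. Hence
Theorem~\ref{thm:adm} gives $\int_0^T\Gamma\le K\sqrt T\,F(0)\le F(0)$ for small
$r$.
\end{proof}

\begin{proof}[Proof of (a): many collisions with refocusing]
Let $M\ge1$; it will depend only on $R$ and $a$. Let $0<\eta<\frac18$. Choose
$b>0$ and a real even $\phi\in C_c^\infty(-\eta,\eta)$ with
\begin{equation}\label{profile}
 \norm\phi=1,\qquad\norm{\phi''-(by^2-\sqrt b)\phi}\le1 .
\end{equation}
A normalised cutoff of $e^{-\sqrt b\,y^2/2}$ has these properties when $b$ is
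large. Put $\Psi_\kappa(x)=2i\phi(x)\sin\kappa x$ on $(0,1)$. As
$\kappa\to\infty$, $\norm{\Psi_\kappa}\to1$ and
$\norm{\Psi_\kappa'}/\kappa\to1$. Below $\kappa$ is large, and the constants in
$O(\cdot)$ may depend on $M,\eta,b,\phi$ but not on $\kappa$.

\emph{Step 1: one round trip.} Put $t_*=1/(2\kappa)$ and
\[
 \gamma(t)=1-M(t-t_*)-2b(t-t_*)^2 .
\]
Let $\sigma=\kappa^{-1}+O(\kappa^{-2})$ be the positive root of
$\gamma(\sigma)=\kappa\sigma$. On $[0,\sigma]$ define the wall by
\[
 \ell_1(t)=1+\chi\bigl(\kappa(t-t_*)/\eta\bigr)(\gamma(t)-1),
\]
where $\chi$ is continuous, equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$,
and is affine in between. Then $\ell_1=1$ at $t=0$ and $t=\sigma$, and
\begin{equation}\label{wall}
 \ell_1=1+O(\kappa^{-1}),\qquad|\ell_1'|\le4M,\qquad
 \int_0^\sigma|\ell_1'|\le17M\eta\sigma .
\end{equation}
With $y=x-2\kappa t$ and $z=x-\gamma(t)$, define the incident and reflected
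packets
\[
 v=\phi(y)\exp i\bigl(\kappa x-\kappa^2t+t(by^2-\sqrt b)\bigr),\qquad
 w=e^{-ib\sigma z^2}v^\gamma ,
\]
and put $A(x,t)=(v-w)(x,t)-(v-w)(-x,t)$.

We check that $A$ vanishes on both walls. This is clear at $x=0$. The supports
of $v(t)$ and $w(t)$ lie within $\eta$ of the nonnegative points $2\kappa t$ and
$2\gamma(t)-2\kappa t$. So both functions vanish at $x=-\ell_1(t)$. If
$|t-t_*|\le\eta/\kappa$, then $\ell_1=\gamma$, and $v=w$ at $x=\ell_1(t)$.
Otherwise $v(t)$ vanishes on $[1-\eta,1+\eta]$. This interval contains $\ell_1$
and $2\gamma-\ell_1$, so $v=w=0$ at $x=\ell_1(t)$.

Next we estimate $PA$. By \eqref{profile} and $t=O(\kappa^{-1})$, we have
$\norm{Pv}\le1+O(\kappa^{-1})$. Moreover $z$ is bounded on the support of $w$,
and $\partial_xv^\gamma=-i\kappa v^\gamma+O(1)$ in $L_2$. So \eqref{mirror}
gives, with errors in $L_2$,
\begin{align*}
 e^{ib\sigma z^2}Pw&=(Pv)^\gamma+4bz\,v^\gamma
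 -4ib\sigma z\,\partial_xv^\gamma+O(\kappa^{-1})\\
 &=(Pv)^\gamma+4b(1-\kappa\sigma)z\,v^\gamma+O(\kappa^{-1})
 =(Pv)^\gamma+O(\kappa^{-1}).
\end{align*}
Hence $\norm{PA}_{L_2(\Omega_t)}\le\sqrt2\,\norm{P(v-w)}\le3$.

At $t=0$ the packet $w$ is supported near $x=2$, so $A(0)=\Psi_\kappa$ on
$(0,1)$. At $t=\sigma$ the packet $v$ is supported near $x=2$. In $w(\sigma)$
the two phases $\pm b\sigma x^2$ cancel, which is the refocusing. Thus
$w(x,\sigma)=e^{i\vartheta}\phi(x)e^{-i\kappa^+x}$ with a real $\vartheta$ and
\[
 \kappa^+=\kappa-\gamma'(\sigma)-2b\sigma\gamma(\sigma)
 =\kappa+M+O(\kappa^{-1}).
\]
Therefore $A(\sigma)=e^{i\vartheta}\Psi_{\kappa^+}$ on $(0,1)$. By
\eqref{compare}, the evolution over $[0,\sigma]$ maps $\Psi_\kappa$ to within
$3\sigma$ of $e^{i\vartheta}\Psi_{\kappa^+}$ in $L_2$.

\emph{Step 2: iteration.} Let $\Lambda=10\sqrt R$. Start from a large
$\kappa_0\ge M$, put $\kappa_{n+1}=\kappa_n^+$, and concatenate the walls of
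Step~1. Stop at the first $n$ with $\kappa_n\ge\Lambda\kappa_0$. Call the total
time $T$ and the wall $1+h$. Since
$\log(\kappa^+/\kappa)=M\sigma(1+O(\kappa^{-1}))$, we have
$MT\le2\log\Lambda$ for large $\kappa_0$. We take $M$ so large that
$2M^{-1}\log\Lambda\le\min(a,\frac1{12})$. By \eqref{wall},
\begin{equation}\label{h}
 \norm{h'}_{L_\infty}\le4M,\qquad\norm{h'}_{L_1}\le34\,\eta\log\Lambda .
\end{equation}
Let $u$ be the solution with $u_0=\Psi_{\kappa_0}$. The evolution preserves the
$L_2$ norm, so the errors of the steps add up. Hence
$\norm{u(T)-e^{i\vartheta}\Psi_{\kappa_n}}\le3T\le\frac14$ for some real
$\vartheta$. Integration by parts gives
\[
 \tfrac12\le|\langle u(T),\Psi_{\kappa_n}\rangle|
 \le2\kappa_n^{-1}\bigl(F(T)^{1/2}+\norm{\phi'}\norm{u_0}\bigr).
\]
For large $\kappa_0$ we conclude that
\[
 F(T)\ge\kappa_n^2/25\ge4R\kappa_0^2,\qquad F(0)\le2\kappa_0^2 .
\]

\emph{Step 3: the traces.} With $q=1-3x$, \eqref{mom} gives
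\[
 \int_0^t\Gamma\le6\int_0^tF+C\bigl(F(0)^{1/2}+F(t)^{1/2}\bigr)
\]
with an absolute $C$. By Lemma~\ref{lem:lip}, $F(t)\le F(0)+4M\int_0^t\Gamma$.
Hence $F(t)\le3F(0)+CM^2+48M\int_0^tF$. Since $MT\le2\log\Lambda$ and
$M\le\kappa_0$, Gronwall's lemma gives $F\le C_R\kappa_0^2$ on $[0,T]$. It
follows that $\int_0^T\Gamma\le C_R'\kappa_0^2/M$. The constants $C_R$ and
$C_R'$ depend only on $R$, so we may require $M\ge C_R'$. This proves
\eqref{acc}. Finally keep $M$ fixed and let $\eta=\eta_k\to0$, choosing $b$,
$\phi$ and $\kappa_0$ for each $k$. The remaining claims follow from \eqref{h}.
\end{proof}

These motions have little effect on any solution chosen in advance.

\begin{lemma}\label{lem:insert}
Let $2a<\tau$, and let $\ell$ be a Lipschitz right wall equal to $1$ on
$[0,2a]$. Let $h_k$ be as in Proposition~\ref{prop:acc}, case (a) or (b). Put
$\ell^k(t)=\ell(t)+h_k(t-a)$ or $\ell^k(t)=\ell(t)+h_k(a+T_k-t)$. For each fixed
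initial value, the solutions for $\ell^k$ converge to the solution for $\ell$ in
$C([0,\tau];H^1)$, and their traces converge in $L_2(0,\tau)$.
\end{lemma}

\begin{proof}
In case (a) this is Lemma~\ref{lem:lip}(ii). In case (b) we have $u^k=u$ on
$[0,a]$. By Theorem~\ref{thm:adm}, the evolution operators $U_k(t,s)$ of
$\ell^k$ are bounded in $H_0^1$, uniformly in $k$. For $f\in C_c^\infty(0,1)$
and large $k$, Duhamel's formula gives
\[
 U_k(t,a)f-f=i\int_a^tU_k(t,s)f''\,ds=O(T_k)\quad\text{in }H^1,
 \qquad a\le t\le a+T_k .
\]
Approximating $u(a)$ by such $f$ shows that $u^k-u\to0$ in $H^1$, uniformly on
$[a,a+T_k]$. The traces on this interval tend to zero in $L_2$ by
Theorem~\ref{thm:adm}, because $T_k\to0$. After time $a+T_k$ the walls coincide,
and Theorem~\ref{thm:adm} applies to $u^k-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We construct numbers $a_n\downarrow0$, Lipschitz walls $\ell^n$ equal to $1$ on
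$[0,a_n]$, and data $f_n$ with $\norm{f_n}_{H_0^1}=1$. Start with $\ell^0=1$ and
$a_0=\tau/2$.

Suppose that $\ell^{n-1}$ is given. By Theorems~\ref{thm:adm} and \ref{thm:obs}
there are $c,C>0$ such that its solutions satisfy
\[
 cF(t)\le\int_t^\tau|g_j|^2\le\int_t^\tau\Gamma\le CF(t)
 \qquad(0\le t\le\tau/2,\ j=0,1).
\]
Choose $R>1$ and $a_n\le a_{n-1}/2$ with
\[
 cR\ge n^2,\qquad C_0\sqrt{a_n}+(1+C)/R\le n^{-2}.
\]
Take $h_k$ from the corresponding case of Proposition~\ref{prop:acc}, with
$a=a_n$. Put
\[
 \ell^n(t)=\ell^{n-1}(t)+
 \begin{cases}h_k(t-a_n)&n\text{ even},\\ h_k(a_n+T_k-t)&n\text{ odd}.\end{cases}
\]
On $[a_n,a_n+T_k]$ take the solution of the proposition if $n$ is even, and its
time reversal if $n$ is odd. Extend it to a solution on $[0,\tau]$ and normalise
it by $F(0)=1$. Let $f_n$ be its initial value. On $[0,a_n]$ the walls are at
rest, so $F=1$ there.

If $n$ is even, then $F(a_n+T_k)\ge R$, so $\norm{g_j}_{L_2}\ge n$. If $n$ is
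odd, Lemma~\ref{lem:trace} and \eqref{acc} give
$\int_0^\tau\Gamma\le C_0\sqrt{a_n}+1/R+C/R$, so $\norm{g_j}_{L_2}\le1/n$. These
bounds hold for all large $k$.

We now choose $k$ so large that three conditions hold. First,
$\norm{h_k'}_{L_1}\le2^{-n-1}$. Second, on passing from $\ell^{n-1}$ to $\ell^n$
the solutions with data $f_1,\dots,f_{n-1}$ change by at most $2^{-n}$ in
$C([0,\tau];H^1)$, and their traces by at most $2^{-n}$ in $L_2$. This is
possible by Lemma~\ref{lem:insert}. The third condition depends on the case. In
case (b) it is $\kappa r_k^{1/n}\le2^{-n}$. In case (a) it is
\[
 |h_k(t)-h_k(t')|\le2^{-n}\omega(|t-t'|),\qquad\int\Phi(|h_k'|)\le2^{-n}.
\]
The first of these inequalities holds for large $k$ because
$\omega(\rho)/\rho\to\infty$ and
\[
 |h_k(t)-h_k(t')|\le
 \min\bigl(\norm{h_k'}_{L_\infty}|t-t'|,\ \norm{h_k'}_{L_1}\bigr).
\]
The second holds for large $k$ by bounded convergence.

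The walls $\ell^n$ converge in $W^{1,1}$ to a wall $\ell$ with $\ell(0)=1$ and
$|\ell-1|\le\frac12$. For each $n$, the solutions with datum $f_n$ converge in
$C([0,\tau];H^1)$ and their traces converge in $L_2$. By \eqref{jump}, the limit
$u^n$ is a solution for $\ell$ with the limiting traces. These have norm at
least $n-2^{-n}$ for even $n$, and at most $1/n+2^{-n}$ for odd $n$.

It remains to check the regularity of $\ell$. The inserted functions are
supported in the nonoverlapping intervals $[a_n,2a_n]$, so in case (a) the two
bounds follow by summation. In case (b), scaling gives
\[
 [h_k']_\alpha\le6\kappa r_k^{2\alpha-1},\qquad
 \norm{h_k}_{W^{s,1}}\le C_s\kappa r_k^{3-2s}
 \qquad(\tfrac12<\alpha\le1,\ 1\le s<\tfrac32).
\]
For fixed $\alpha$ and $s$, both bounds are $O(2^{-n})$ at step $n$ once $n$ is
large. Hence they are summable.
\end{proof}

\section{Boundary controllability of the dual problem}
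Assume \eqref{hyp} and fix $j\in\{0,1\}$. The dual of the observation problem is
the Dirichlet control problem
\begin{equation}\label{control}
\left\{\begin{array}{ll}
 iz_t+z_{xx}=0&\text{in }Q,\\
 z(\ell_j(t),t)=\zeta(t),\quad z(\ell_{1-j}(t),t)=0\qquad&0<t<\tau,\\
 z(\cdot,0)=z_0&\text{in }\Omega_0 .
\end{array}\right.
\end{equation}
If $z$ is smooth and $u$ solves \eqref{S}, then \eqref{jump} gives
\begin{equation}\label{transp}
 \langle z(t),u(t)\rangle=\langle z_0,u_0\rangle
 +(-1)^j\,i\int_0^t\zeta\,\overline{g_j},
\end{equation}
where the pairing is antilinear in $u$. By Theorem~\ref{thm:adm} and time
reversal, $u_0\mapsto u(t)$ is an isomorphism from $H_0^1(\Omega_0)$ onto
$H_0^1(\Omega_t)$, and $u_0\mapsto g_j$ is bounded. So for
$z_0\in H^{-1}(\Omega_0)$ and $\zeta\in L_2(0,\tau)$, formula \eqref{transp}
defines $z(t)\in H^{-1}(\Omega_t)$. This is the solution by transposition, and
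the usual duality argument of Lions \cite{Lions} applies.

\begin{corollary}
Assume \eqref{hyp}. For all $z_0\in H^{-1}(\Omega_0)$ and
$z_1\in H^{-1}(\Omega_\tau)$ there is a control $\zeta\in L_2(0,\tau)$ such that
the solution of \eqref{control} satisfies $z(\tau)=z_1$, and
\[
 \norm\zeta_{L_2(0,\tau)}\le(K/L)^{1/2}e^{18L^2/\tau}
 \bigl(\norm{z_0}_{H^{-1}}+\norm{z_1}_{H^{-1}}\bigr).
\]
For $M$-Lipschitz walls, $K^{1/2}$ may be replaced by $2+ML$.
\end{corollary}

\begin{proof}
By time reversal, \eqref{obs} and Theorem~\ref{thm:lip} also hold with $u(\tau)$
in place of $u_0$. Therefore
$g_j\mapsto\langle z_1,u(\tau)\rangle-\langle z_0,u_0\rangle$ is a well defined
antilinear functional on the subspace of $L_2(0,\tau)$ formed by the traces. Its
norm is at most the stated bound. By the Riesz theorem it equals
$(-1)^ji\int_0^\tau\zeta\,\overline{g_j}$ for some $\zeta$ of the same norm. Now
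\eqref{transp} gives $z(\tau)=z_1$.
\end{proof}

\end{document}
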